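\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Octil}{\tilde{\mathcal{O}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Econf}{\mathcal{E}_{\mathrm{conf}}}
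\DeclareMathOperator{\tr}{tr}

\title{Instance-Optimal Regret for Safe Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a safe linear bandit, every action must obey an unknown linear constraint with a known threshold $b$. The best general regret bound is $\Octil(d\sqrt T/b)$. We replace the factor $d/b$ by the optimal instance-dependent one. For every compact star-convex action set and almost every instance, the smallest regret that can be achieved safely with probability $1-\delta$ is, asymptotically and up to universal constants,
\[
\rho\Big[(1+\lambda)\big(D_1+D_2\sqrt{\log(1/\delta)}\big)+\lambda\sqrt{\log(1/\delta)}\Big]\sqrt T .
\]
Here $\rho$ is the noise level, $\lambda$ is the shadow price of the constraint, and $D_1\le d$ and $D_2\le\sqrt d$ measure the curvature of the feasible set. A single algorithm attains this rate without knowing $\lambda$, $D_1$ or $D_2$. At finite horizons it retains the worst-case rate, has a dimension-free leading term on polytopes with a unique optimum, and gains a factor $1/b$ on finite star-convex sets.
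\end{abstract}

\section{Introduction}

A linear bandit learner repeatedly picks a vector and observes a noisy linear reward. In applications such as dose finding, each choice must also respect a limit on a second quantity, whose dependence on the action has to be learned as well. This requirement has been studied by \citet{amani2019}, \citet{moradipari2021}, \citet{pacchiano2021} and many others.

We consider the formulation in which $a^\top x_t\le b$ must hold in all rounds, for an unknown $a$ that is observed through noise. The main theorem of \citet{hutchinson2024} gives regret $\Oc(\frac1b d\sqrt T\log T)$ on any star-convex action set. To our knowledge, later work has not lowered the powers of $d$, $T$ or $1/b$ in this bound (see Table 1 of \citealp{gangrade2025}). \citet{hutchinson2024} also remove $d$ from the leading term when the optimal direction is separated from all others by a known gap. That gap is zero for every convex action set with $d\ge2$, so the regret that a given problem requires remains undetermined.

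\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}\toprule
 & General & $k$ directions & Polytope & Almost every instance\\\midrule
\citet{hutchinson2024} & $\Octil(\frac db\sqrt T)$ & $\Octil(\frac1{b^2}\sqrt{dT})$ & $\Octil(\frac db\sqrt T)$ & $\Octil(\frac db\sqrt T)$\\[3pt]
Safe-CD (Algorithm \ref{alg}) & $\Oc(\frac db\sqrt T)$ & $\Oc(\frac1b\sqrt{dT\log 2k})$ & $\Oc(\frac1b\sqrt T)$ & $\Oc(\Phi\sqrt T)$, optimal\\\bottomrule
\end{tabular}
\caption{Leading regret terms, for fixed noise level, norm bounds and confidence. The polytope column assumes a unique optimum. The constant $\Phi$ is defined in \eqref{eq:phi}.}
\label{tbl}
\end{table}

We determine it up to universal constants. The answer is read from the optimal value, viewed as a function of the reward vector and the threshold. Its slope in the threshold prices the safety margin. Its Hessian in the reward vector picks out the directions that must be learned accurately. The two effects multiply, because the constraint must be learned in those same directions.

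\paragraph{Contributions}
Table \ref{tbl} compares our bounds with earlier ones.
\begin{itemize}
\item We give an algorithm, Safe-CD, whose finite-time regret adapts to finitely many directions, to unknown gaps, and to polytopes. (Section \ref{sec:gen})
\item Our main result is that its regret is at most $(C\rho\Phi+o(1))\sqrt T$ at almost every instance, with $C$ universal. Neither convexity nor smoothness of the action set is needed. (Section \ref{sec:dep})
\item We prove that no policy improves on $\rho\Phi\sqrt T$ by more than a universal factor on a set of instances of positive measure. (Section \ref{sec:low})
\end{itemize}

\paragraph{Related Work}
Optimistic and sampling-based algorithms for roundwise constraints appear in \citet{moradipari2021}, \citet{pacchiano2021,pacchiano2024}, \citet{hutchinson2024} and \citet{gangrade2025}. The lower bounds of \citet{pacchiano2021,pacchiano2024} concern worst-case instances. On polytopes, \citet{gangrade2024} obtain polylogarithmic regret by allowing violations. They also exhibit well-separated instances on which regret or violation must be $\Omega(\sqrt T)$.

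Without constraints, instance-optimal logarithmic regret is described by an allocation problem \citep{graves1997,lattimore2017}. Curved action sets, on which regret grows as $\sqrt T$, are studied by \citet{rusmevichientong2010}, \citet{banerjee2023} and \citet{zhang2025}. The last of these proves local minimax optimality on ellipsoids. In all of these works the feasible set is known.

We borrow several ideas. Minimizing the regret of a design under a gap-normalized Gaussian width constraint, and committing once the design is too expensive, is due to \citet{wagenmaker2021}. Scaling an action toward the origin until it is provably safe follows \citet{hutchinson2024}. \citet{wang2026} removes logarithms from unconstrained phased elimination by tying confidence levels to the distance from a critical phase, as we do. Exempting a null set from a lower bound goes back to \citet{lecam1953}.

\section{Preliminaries}

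\paragraph{Notation}
The Euclidean unit ball is $\Bb$, and $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. The letters $c,C$ denote positive universal constants. The letter $K$ denotes a constant that may depend on the problem but not on $T$. All three may change between occurrences.

\paragraph{Problem Setup}
In round $t\le T$ the learner plays $x_t\in\Xc$ and sees $y_t=\theta^\top x_t+\xi_t$ and $z_t=a^\top x_t+\eta_t$. The unknown pair $(\theta,a)$ is the \emph{instance}. A run is \emph{safe} if all its actions lie in $\Yc=\{x\in\Xc:a^\top x\le b\}$. Let $x_*$ maximize $\theta^\top x$ over $\Yc$, and put
\[
v=\theta^\top x_*,\qquad \Delta(x)=v-\theta^\top x,\qquad R_T=\sum_{t=1}^T\Delta(x_t),\qquad\kappa=1+v/b .
\]

\begin{assumption}\label{ass:set}
The set $\Xc\subseteq\Bb$ is compact, spans $\Rb^d$, and is star-convex about the origin. Moreover $\|\theta\|,\|a\|\le S$, $0<b\le S$ and $v>0$.
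\end{assumption}

\begin{assumption}\label{ass:noise}
Given the history and $x_t$, each of $\xi_t$ and $\eta_t$ is $\rho$-subgaussian, where $\rho>0$.
\end{assumption}

Both assumptions hold throughout. The spanning condition loses nothing, since one can restrict to the span. The learner knows $\Xc,b,S,\rho,T$ and a confidence level $\delta\le1/20$. We write $L=\log(1/\delta)$.

\paragraph{Technical Approach}
Our analysis is built on the value function
\[
V(\phi,s)=\max\{\phi^\top x: x\in\Xc,\ a^\top x\le s\},\qquad s>0 .
\]
Write $V(s)=V(\theta,s)$, with the convention $V(s)=0$ for $s\le0$. Scaling actions shows that $V(s)/s$ is nonincreasing on $s>0$, so
\begin{equation}\label{eq:lip}
|V(s)-v|\le (v/b)\,|s-b|\qquad\text{for all }s .
\end{equation}
Lagrangian duality can fail because $\Xc$ need not be convex. However, $V$ is always convex in $\phi$ and nondecreasing in $s$. These two properties give a local quadratic model at almost every instance, and both of our matching bounds come from that model.

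\section{Safe Certified Design Algorithm}

This section describes \emph{Safe Certified Design} (Safe-CD, Algorithm \ref{alg}). Its guarantees are in Sections \ref{sec:gen} and \ref{sec:dep}, and Section \ref{sec:comp} compares them with earlier ones.

\paragraph{Certified Actions and Contenders}
Phase $j$ has precision $\eps_j=2^{3-j}S$ and starts from confidence sets $\Theta_j$ for $\theta$ and $\Ac_j$ for $a$. They define pessimistic and optimistic action sets, and a certified value:
\begin{gather*}
\Yc_j^p=\{x\in\Xc:\max_{a'\in\Ac_j}a'^\top x\le b\},\qquad
\Yc_j^o=\{x\in\Xc:\min_{a'\in\Ac_j}a'^\top x\le b\},\\
\ell_j=\max_{x\in\Yc_j^p}\min_{\phi\in\Theta_j}\phi^\top x .
\end{gather*}
An action needs only a rough estimate if it is clearly poor or clearly unsafe. We express this by a tolerance and a normalized action set,
\[
m_j(x)=\max\Big\{\eps_j,\ \ell_j-\max_{\phi\in\Theta_j}\phi^\top x,\ \min_{a'\in\Ac_j}a'^\top x-b\Big\},\qquad
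\Kc_j=\{x/m_j(x):x\in\Xc\}.
\]
The \emph{contenders}, their spread, and the certified gap of an action are
\begin{align*}
\Zc_j&=\{x\in\Yc_j^o:\ \phi^\top x\ge\textstyle\max_{x'\in\Yc_j^p}\phi^\top x'\text{ for some }\phi\in\Theta_j\},\\
\gamma_j&=\max\{\phi^\top(x'-x):\phi\in\Theta_j,\ x,x'\in\Zc_j\},\\
U_j(x)&=\max\{\phi^\top(x'-x):\phi\in\Theta_j,\ x'\in\Yc_j^o\}.
\end{align*}

\paragraph{Confidence Sets from Designs}
Fix a basis $u_1,\dots,u_d\in(b/S)\Xc$. These actions are safe for every instance. Let $\mu_0$ be the least eigenvalue of $\sum_iu_iu_i^\top$. A \emph{design} in phase $j$ is a finite, possibly empty, list $\Dc$ of points of $\Yc_j^p$. Its \emph{cost} is $\sum_{x\in\Dc}U_j(x)$, and its matrix is $M=j\sum_iu_iu_i^\top+\sum_{x\in\Dc}xx^\top$. We use the following form of Talagrand's comparison theorem, in which $\Gamma\sim N(0,I_d)$.

\begin{lemma}[From Theorem 4.1 in \citealp{liaw2017}]\label{lem:tal}
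Suppose $\Eb e^{h^\top Z}\le e^{\rho^2\|h\|^2/2}$ for all $h$. There is a universal $C_0$ such that, for bounded $\Kc\subset\Rb^d$ and $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_{z\in\Kc}|z^\top Z|\le C_0\rho\Big(\Eb\sup_{z\in\Kc}|z^\top\Gamma|+\sqrt u\,\sup_{z\in\Kc}\|z\|\Big).
\]
\end{lemma}

Put $\bar\eps=\rho\sqrt{L/T}$ and $L_j=L+3+|\log_2(\eps_j/\bar\eps)|$. The \emph{width} of $\Kc$ under $\Dc$ is
\[
w_j(\Kc;\Dc)=C_0\rho\Big(\Eb\sup_{z\in\Kc}|z^\top M^{-1/2}\Gamma|+\sqrt{L_j}\,\sup_{z\in\Kc}\|z\|_{M^{-1}}\Big).
\]
It is subadditive under unions and Minkowski sums. By Jensen's inequality, it does not increase when $M$ increases.

\begin{algorithm2e}[t]
\caption{Safe Certified Design (Safe-CD)}\label{alg}
\DontPrintSemicolon
Set $\Theta_1=\Ac_1=S\Bb$. Stop as soon as $T$ rounds have been played.\;
\For{$j=1,2,\dots$}{
Among designs with $w_j(\Kc_j;\Dc)\le1/8$, pick $\Dc_j^1$ with cost within $S$ of the infimum $c_j^*$.\;
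Among designs of cost at most $\rho^2L_j\gamma_j/\eps_j^2$, pick $\Dc_j^2$ with $w_j(\Zc_j-\Zc_j;\Dc)$ within $\eps_j/j$ of the infimum.\;
Let $\Dc_j$ be their concatenation, and let $c_j$ be its cost plus $2Sdj$.\;
Pick $\hat x_j\in\Zc_j\cap\Yc_j^p$. If $c_j\ge T\gamma_j$, play $\hat x_j$ in all remaining rounds.\;
Otherwise play $\Dc_j$ and $j$ copies of each $u_i$. Compute least-squares estimates $\hat\theta_j,\hat a_j$ from these rounds alone.\;
Let $\Theta_{j+1}$ be the set of $\phi\in\Theta_j$ with $\sup_{z\in\Kc}|z^\top(\phi-\hat\theta_j)|\le w_j(\Kc;\Dc_j)$ for each $\Kc\in\{\Kc_j,\ \Zc_j-\Zc_j,\ \Bb\}$. Define $\Ac_{j+1}$ likewise from $\Ac_j$ and $\hat a_j$.\;
If either set is empty, play $0$ in all remaining rounds.\;
}
\end{algorithm2e}

The actions of a phase are fixed at its start. Hence Lemma \ref{lem:tal} applies conditionally to $M^{1/2}(\hat\theta_j-\theta)$ and $M^{1/2}(\hat a_j-a)$. Let $\Econf$ be the event that $\theta\in\Theta_j$ and $a\in\Ac_j$ for all computed sets. Then
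\[
\Pb(\Econf^c)\le6\sum_je^{-L_j}\le\frac{12e^{-3}}{1-e^{-1}}\,\delta<\delta .
\]
On $\Econf$ we have $\Yc_j^p\subseteq\Yc$, so the run is safe.

\subsection{General Analysis}\label{sec:gen}

Let $k\le\infty$ be the least number of rays from the origin that cover $\Xc$. For an integer $p$, write $p_k=\min\{p,\log2k\}$. Put $\iota=\log(2\kappa T/\delta)+|\log(S/\rho)|$.

\begin{theorem}\label{thm:gen}
With probability at least $1-\delta$, Safe-CD is safe and both of the following hold.

(a) For every $\Delta_0\in(0,\infty]$, with $p=\dim\operatorname{span}\{x\in\Yc:\Delta(x)<\Delta_0\}$,
\[
R_T\le C\rho\kappa\sqrt{p(p_k+L)T}+C\iota^2d\Big[S+\rho^2d_k\Big(\frac{\kappa^2}{\Delta_0}+\frac S{b^2}\Big)\Big].
\]

(b) If $\Delta(x)\ge\mu\|x-x_*\|$ on $\Yc$ for some $\mu>0$, then
\[
R_T\le C\rho\kappa\sqrt{LT}+C\iota^2dS\Big[1+\frac{\rho^2d}{\mu_0}\Big(\frac\kappa\mu+\frac1b\Big)^2\Big].
\]
\end{theorem}

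Part (b) applies whenever $\Xc$ is a finite union of polytopes and $x_*$ is unique, because the convex hull of $\Yc$ is then a polytope with a unique maximizer.

\subsection{Problem-dependent Analysis}\label{sec:dep}

\begin{definition}
An instance is \emph{regular} if $x_*$ is unique and there are $\lambda\ge0$ and $H\succeq0$ such that, as $\tau\downarrow0$ and uniformly for bounded $(g,\beta)$,
\begin{equation}\label{eq:reg}
V(\theta+\tau g,\ b+\tau^2\beta)=v+\tau g^\top x_*+\tau^2\big(\tfrac12\|g\|_H^2+\lambda\beta\big)+o(\tau^2).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:ae}
For every $\Xc$ and $b$, Lebesgue-almost every instance is regular.
\end{proposition}

\paragraph{The Complexity of an Instance}
The matrix $H$ gives the loss caused by a small estimation error. The price of reducing that error is described by the quadratic minorants of the gap,
\[
\Nc=\{N\succeq0:\ x^\top Nx\le2\Delta(x)\text{ for all }x\in\Yc\}.
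\]
This set is compact because $\Yc$ spans $\Rb^d$. Let $\sigma(N)$ be the vector of singular values of $N^{1/2}H^{1/2}$, and define
\begin{equation}\label{eq:phi}
D_i=\max_{N\in\Nc}\|\sigma(N)\|_i\quad(i=1,2),\qquad
\Phi=(1+\lambda)\big(D_1+D_2\sqrt L\big)+\lambda\sqrt L .
\end{equation}
These singular values are at most one (Lemma \ref{lem:dual}). With $r=\operatorname{rank}H$, this and \eqref{eq:lip} give
\begin{equation}\label{eq:rank}
D_2^2\le D_1\le r\le d,\qquad\lambda\le v/b .
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Fix $\delta$ and a regular instance. With probability at least $1-\delta$, Safe-CD is safe and
\[
R_T\le\big(C\rho\,\Phi+o(1)\big)\sqrt T .
\]
The constant $C$ is universal, and the $o(1)$ term is deterministic and vanishes as $T\to\infty$.
\end{theorem}

\subsection{Comparison with Existing Algorithms}\label{sec:comp}

Treat $\rho$, $S$ and $\delta$ as constants. By \eqref{eq:rank}, Theorem \ref{thm:main} replaces the factor $\frac db\log T$ in Theorem 1 of \citet{hutchinson2024} by $\Oc((1+\lambda)r+\lambda)$. Three examples, all at regular instances, show the range of this quantity.
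\begin{itemize}
\item \emph{Finite unions of polytopes.} Here $V(\cdot,b)$ is piecewise linear, so $H=0$ and $\Phi=\lambda\sqrt L$ in every dimension.
\item \emph{Low-dimensional sets.} If $\Xc$ lies near $x_*$ in an $n$-dimensional $C^1$ manifold, then $r\le n$ by Lemma \ref{lem:geo}(iii). For example, $\{uu^\top:u\in\Rb^n,\|u\|\le1\}$ has $d=n(n+1)/2$ but $r\le n$.
\item \emph{The ball.} For $d\ge2$ and almost every instance, $\theta-\lambda a=\mu x_*$ with $\mu>0$, and $H=P/\mu$. Here $P$ projects onto $x_*^\perp$ if the constraint is slack, and onto $\{x_*,a\}^\perp$ if it binds. Since $\Delta(x)\ge\mu(1-x_*^\top x)\ge\mu\|Px\|^2/2$ on $\Yc$, we have $\mu P\in\Nc$. Hence $D_1=D_2^2=r\ge d-2$.
\end{itemize}

Theorem \ref{thm:gen} also improves the two specialized guarantees of that paper. Take $\Delta_0=\infty$, and use $R_T\le2ST$ to replace the additive term by its geometric mean with $2ST$. This gives $\Octil(\frac1b\sqrt{d\,d_kT})$ at every horizon, whereas their Safe-PE bound scales as $1/b^2$. Taking $\Delta_0$ to be their directional gap gives $p=1$. This recovers the $\Octil(\frac1b\sqrt T+\frac{d^2}{b^2\Delta_0})$ rate of PD-ROFUL without knowledge of the gap.

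Their ROFUL algorithm does keep some advantages. It needs no horizon and allows changing action sets. We also make no claim that Safe-CD is computationally efficient.

\section{Matching Lower Bound}\label{sec:low}

Each of the three terms of $\Phi$ is necessary, on every action set.

\begin{theorem}\label{thm:low}
Let all noise variables be independent $N(0,\rho^2)$. Fix $\Xc,b,S,\delta$ and an arbitrary policy for each horizon. Then for almost every instance and every $0<Q<c\rho\Phi$, where $c$ is universal,
\[
\Pb\big(\text{the run is safe and }R_T\le Q\sqrt T\big)<1-\delta\qquad\text{for infinitely many }T .
\]
\end{theorem}

A null set has to be exempted, since a policy may be tailored to one instance. Together with Proposition \ref{prop:ae}, Theorems \ref{thm:main} and \ref{thm:low} identify $\rho\Phi\sqrt T$ as the optimal rate.

\section{Conclusion}

We characterized the asymptotic regret of safe linear bandits at almost every instance, up to universal constants, and attained it with an algorithm that also has finite-time guarantees. The remainder in Theorem \ref{thm:main} is not uniform over instances. Quantifying it on curved sets and treating vector-valued constraints are natural next steps.

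\appendix

\section{Proof of Theorem \ref{thm:gen}}

We work on $\Econf$ and consider only phases that are reached. The confidence sets are nested, so $\ell_j$ is nondecreasing, while $\Zc_j$ and $\gamma_j$ are nonincreasing. The set $\Zc_j$ contains $x_*$, and it contains the maximizers of each $\phi\in\Theta_j$ over $\Yc_j^p$ and over $\Yc_j^o$. Thus $U_j(\hat x_j)\le\gamma_j$. Also $0\le\Delta\le U_j\le2S$ on $\Yc_j^p$. The rule for committing to $\hat x_j$ therefore gives
\begin{equation}\label{eq:dec}
R_T\le\sum_j\min\{c_j,T\gamma_j\},\qquad c_j\le c_j^*+\rho^2L_j\gamma_j/\eps_j^2+3Sdj .
\end{equation}
For $\alpha\ge1$, geometric summation yields
\begin{equation}\label{eq:sum}
\sum_{\eps_j\le\alpha\bar\eps}T\eps_j\le2\alpha\rho\sqrt{LT},\qquad
\sum_{\eps_j>\alpha\bar\eps}\frac{\rho^2}{\eps_j}\le\frac{2\rho\sqrt T}{\alpha\sqrt L},\qquad
\sum_{\eps_j>\alpha\bar\eps}\frac{\rho^2L_j}{\eps_j}\le\frac{C\rho(L+\log\alpha)\sqrt T}{\alpha\sqrt L}.
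\end{equation}
The first of these holds for all $\alpha>0$.

We first record what is known at the start of a phase. The \emph{error at $x$} is the largest value of $|(\phi-\theta)^\top x|$ or $|(a'-a)^\top x|$ over $\phi\in\Theta_j$ and $a'\in\Ac_j$. Let $e_j$ be the largest value of $|(\phi-\theta)^\top z|$ over $\phi\in\Theta_j$ and $z\in\Zc_j-\Zc_j$.

\begin{lemma}\label{lem:inv}
The following hold in every phase $j$.
\begin{enumerate}
\item[(i)] For $x\in\Xc$, the error at $x$ is at most $m_j(x)$, and $\max\{\ell_j-\theta^\top x,\ a^\top x-b\}\le2m_j(x)$.
\item[(ii)] $\max_{\Yc_j^p}\theta^\top x\ge V(b-\eps_j)$ and $\ell_j\ge V(b-\eps_j)-\eps_j$.
\item[(iii)] Every $x\in\Zc_j$ has $m_j(x)=\eps_j$, $a^\top x\le b+\eps_j$ and $\theta^\top x\ge v-\gamma_j$. Moreover $e_j\le2\eps_j$ and
\[
\gamma_j\le V(b+\eps_j)-V(b-\eps_j)+2e_j\le4\kappa\eps_j .
\]
\item[(iv)] For $x\in\Xc$ and $\zeta(x)=b/(b+3m_j(x))$, we have $\zeta(x)x\in\Yc_j^p$ and $U_j(\zeta(x)x)\le5\kappa m_j(x)$.
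\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\tilde m_j(x)=\max\{\eps_j,\ell_j-\theta^\top x,a^\top x-b\}$. Then $m_j\le\tilde m_j$ and $\tilde m_{j-1}\le2\tilde m_j$. For $j\ge2$ the update bounds the error by $m_{j-1}/4\le\tilde m_j/2$. For $j=1$ it is at most $2S\le\tilde m_1/2$. Comparing the definitions of $m_j$ and $\tilde m_j$ now gives $m_j\ge\tilde m_j/2$, and both claims follow.

(ii) If $\eps_j\ge b$, use $0\in\Yc_j^p$. Otherwise let $x$ attain $V(b-\eps_j)$. If $\theta^\top x\le\ell_j$, both claims follow from $\ell_j\le\max_{\Yc_j^p}\theta^\top x'$. If not, then $m_j(x)=\eps_j$, and (i) gives $x\in\Yc_j^p$ and $\ell_j\ge\theta^\top x-\eps_j$.

(iii) Let $\phi$ witness $x\in\Zc_j$. Then $\phi^\top x\ge\ell_j$, so $m_j(x)=\eps_j$. By (i), $a^\top x\le b+\eps_j$ and $e_j\le2\eps_j$. Since $x_*\in\Zc_j$, we have $\theta^\top x\ge v-\gamma_j$. Let $x^p\in\Zc_j$ maximize $\theta$ over $\Yc_j^p$. From $\phi^\top(x-x^p)\ge0$ and (ii),
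\[
V(b-\eps_j)-e_j\le\theta^\top x\le V(b+\eps_j).
\]
Replacing $\theta$ by another element of $\Theta_j$ changes a difference between contenders by at most $e_j$. This and \eqref{eq:lip} bound $\gamma_j$.

(iv) Write $m=m_j(x)$. By (i), $a'^\top x\le b+3m$ on $\Ac_j$, which proves the first claim. Maximizers over $\Yc_j^o$ are contenders, so (i) and (iii) give
\begin{equation}\label{eq:opt}
\max_{\phi\in\Theta_j,\ x'\in\Yc_j^o}\phi^\top x'\le V(b+\eps_j)+\eps_j\le v+\kappa\eps_j .
\end{equation}
By (i) and (ii), $\phi^\top x\ge v-\kappa\eps_j-3m$ on $\Theta_j$. Hence $U_j(\zeta x)\le(1-\zeta)v+2\kappa\eps_j+3m\le5\kappa m$.
\end{proof}

Next we construct inexpensive designs. The determinant argument below is a standard one for volumetric spanners (see \citealp{bhaskara2023}).

\begin{lemma}\label{lem:des}
Let $\Xc'\subseteq\Xc$ be compact, span $p$ dimensions, and satisfy $m_j\ge\underline m$. Then $\Kc=\{x/m_j(x):x\in\Xc'\}$ has width at most $1/16$ under some design of cost at most
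\[
Cp\big[S+\rho^2(p_k+L_j)(\kappa/\underline m+S/b^2)\big].
\]
\end{lemma}
\begin{proof}
Within the span, choose $z_1,\dots,z_{2p}\in\Kc$ to maximize $\det B$, where $B=\sum_iz_iz_i^\top$. Take $z\in\Kc$ and put $B'=B+zz^\top$. Deleting a vector $z'$ from these $2p+1$ vectors multiplies $\det B'$ by $1-\|z'\|^2_{B'^{-1}}$. The $2p+1$ squared norms sum to $p$, and by maximality that of $z$ is the smallest. So $zz^\top\preceq B'/2$, that is, $zz^\top\preceq B$.

Write $z_i=x^i/m^i$ with $m^i=m_j(x^i)$. List $\zeta(x^i)x^i$ exactly $\lceil n(1/m^i+3/b)^2\rceil$ times. Then $M\succeq nB$, so $\|z\|_{M^{-1}}\le n^{-1/2}$ on $\Kc$. Since $\Kc$ lies in $p$ dimensions and on $k$ rays, its width is at most $C\rho\sqrt{(p_k+L_j)/n}$. Take $n=C\rho^2(p_k+L_j)$. Each copy costs at most $\min\{2S,5\kappa m^i\}$, so the $i$th point costs at most $2S+10n\kappa/m^i+36nS/b^2$ in total.
\end{proof}

We also use the \emph{anchor design}, which repeats $\hat x_j$ exactly $\lceil C\rho^2L_j/\eps_j^2\rceil$ times. It gives the segment $[0,1/\eps_j]\hat x_j$ width at most $1/16$, and it costs at most $2S+C\rho^2L_j\gamma_j/\eps_j^2$.

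\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $J=\lceil\log_2(2\kappa T)\rceil$. Phases after $J$ contribute at most $\sum_{j>J}4\kappa T\eps_j\le16S$ to \eqref{eq:dec}. For $j\le J$, both $j$ and $L_j$ are at most $C\iota$.

\textbf{Part (a):} If $m_j(x)<\Delta_0/(5\kappa)$, then $\zeta(x)x$ is feasible with gap below $\Delta_0$. So $\Xc$ is covered by its intersection with the span in the statement and by $\{x\in\Xc:m_j(x)\ge\Delta_0/(5\kappa)\}$. Apply Lemma \ref{lem:des} to both sets, with $\underline m=\eps_j$ for the first. For $j\le J$ this gives
\begin{equation}\label{eq:crude}
c_j\le\frac{C\kappa\rho^2p(p_k+L_j)}{\eps_j}+C\iota d\Big[S+\rho^2d_k\Big(\frac{\kappa^2}{\Delta_0}+\frac S{b^2}\Big)\Big].
\end{equation}
Let $\alpha=\sqrt{p(p_k+L)/L}$. Since $p\le k$, we have $\log\alpha\le\log2p\le p_k$. In \eqref{eq:dec}, use \eqref{eq:crude} when $\eps_j>\alpha\bar\eps$, and $\gamma_j\le4\kappa\eps_j$ otherwise. The claim follows from \eqref{eq:sum}.

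\textbf{Part (b):} Lemma \ref{lem:inv} and the hypothesis give
\[
\|x-\zeta(x)x\|\le3m_j(x)/b,\qquad\|\zeta(x)x-x_*\|\le5\kappa m_j(x)/\mu,\qquad\|\hat x_j-x_*\|\le4\kappa\eps_j/\mu .
\]
Hence $\Kc_j\subseteq[0,1/\eps_j]\hat x_j+(9\kappa/\mu+3/b)\Bb$. To bound $c_j^*$, combine the anchor design with $\lceil C\rho^2(d+L_j)(\kappa/\mu+1/b)^2/\mu_0\rceil$ copies of each $u_i$, each costing at most $2S$. Then sum as in (a), with $\alpha=1$.
\end{proof}

\section{Proof of Proposition \ref{prop:ae} and Local Geometry}

Proposition \ref{prop:ae} is a case of the parabolic Alexandrov theorem of \citet{krylov1987}. We derive it from the classical theorem, by which a convex function has a second-order Taylor expansion almost everywhere \citep[Section 6.4]{evans1992}.

\begin{proof}[Proof of Proposition \ref{prop:ae}]
Fix a unit vector $a$. By Fubini's theorem, for almost every $\theta$ the function $V(\cdot,s)$ has a second-order expansion at $\theta$ for almost every $s$. Fix such a $\theta$, and call the gradient and Hessian $x_s$ and $H_s$. As the gradient of a support function, $x_s$ is the unique optimizer.

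By the theorems of Egorov and Lusin, almost all of $(0,\infty)$ is covered by countably many compact sets on which the remainder is uniform and $H_s$ is continuous. Let $s$ be a density point of such a set $\mathcal J$, at which the monotone function $V(\theta,\cdot)$ has a derivative $\lambda$. For $s'=s+\Oc(\tau^2)$ in $\mathcal J$ and bounded $g$,
\[
V(\theta+\tau g,s')-V(\theta+\tau g,s)=\lambda(s'-s)+\tau g^\top(x_{s'}-x_s)+o(\tau^2).
\]
For every $g$, the left side is zero or has the sign of $s'-s$. Choosing $g$ of norm $A$ along $\pm(x_{s'}-x_s)$ gives $A\tau\|x_{s'}-x_s\|\le\lambda|s'-s|+o(\tau^2)$. As $A$ is arbitrary, $x_{s'}-x_s=o(\tau)$. So \eqref{eq:reg} holds at threshold $s$ along $\mathcal J$. Each $s+\tau^2\beta$ lies between two points of $\mathcal J$ at distance $o(\tau^2)$ from it, and monotonicity extends the expansion to all $\beta$.

Thus $(\theta,(b/s)a)$ is regular at threshold $b$ for almost every $(\theta,s)$. The value is jointly continuous in its parameters, so the sets involved are measurable. Integrating over unit vectors $a$ completes the proof.
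\end{proof}

From now on the instance is regular. Let $\Bb_H=H^{1/2}\Bb$, and define
\[
F_\tau(g,q,\beta)=\max\big\{(\theta+\tau g)^\top(x-x_*):\ x\in\Xc,\ a^\top x+\tau q^\top(x-x_*)\le b+\tau^2\beta\big\}.
\]
Part (iv) below says that tilting the constraint acts like tilting the reward by $\lambda$ times as much. It is our substitute for strong duality.

\begin{lemma}\label{lem:geo}
The following hold, with all remainders uniform for bounded parameters as $\tau\downarrow0$.
\begin{enumerate}
\item[(i)] $\|x-x_*\|^2\le K\max\{v-\theta^\top x,\ a^\top x-b\}$ for all $x\in\Xc$.
\item[(ii)] If $x\in\Xc$ has $\theta^\top x\ge v-\alpha\tau^2$ and $a^\top x\le b+\beta\tau^2$, with $\alpha,\beta\ge0$, then
\[
(x-x_*)/\tau\in\sqrt{2(\alpha+\lambda\beta)}\,\Bb_H+o(1)\Bb .
\]
\item[(iii)] Any $x_\tau$ attaining $V(\theta+\tau g,b+\tau^2\beta)$ satisfies
\[
x_\tau=x_*+\tau Hg+o(\tau),\qquad\theta^\top x_\tau=v+\tau^2(\lambda\beta-\tfrac12\|g\|_H^2)+o(\tau^2).
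\]
\item[(iv)] $F_\tau(g,q,\beta)=\tau^2(\tfrac12\|g-\lambda q\|_H^2+\lambda\beta)+o(\tau^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Uniformity follows by arguing along sequences on which the parameters converge. For $x$ as in (ii) and $z=(x-x_*)/\tau$, the expansion \eqref{eq:reg} gives
\begin{equation}\label{eq:dual}
g^\top z\le\tfrac12\|g\|_H^2+\alpha+\lambda\beta+o(1).
\end{equation}
Taking unit vectors $g$ shows that $z$ is bounded.

(i) The maximum is nonnegative, and it vanishes only at $x_*$. When it is small, call it $\tau^2$ and use the boundedness of $z$ with $\alpha=\beta=1$. Otherwise use $\|x-x_*\|\le2$.

(ii) A limit point of $z$ satisfies \eqref{eq:dual} for all $g$ without the remainder. Optimizing the scale of $g$ gives $g^\top z\le\sqrt{2(\alpha+\lambda\beta)}\|g\|_H$. The claim follows because $\|\cdot\|_H$ is the support function of $\Bb_H$.

(iii) The point $x_\tau$ is feasible for the problem with $g+h$ in place of $g$. Subtracting the two expansions gives $h^\top(x_\tau-x_*)/\tau\le h^\top Hg+\frac12\|h\|_H^2+o(1)$. Small $h$ of both signs give the first claim. The second follows on substituting it in \eqref{eq:reg}.

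(iv) Let $g'=g-\lambda q$. For $\chi>0$, take $x_\tau$ from (iii) with parameters $g'$ and $\beta-q^\top Hg'-\chi$. For small $\tau$ it is feasible for $F_\tau$, with objective $\tau^2(\frac12\|g'\|_H^2+\lambda\beta-\lambda\chi)+o(\tau^2)$. This proves the lower bound.

By that lower bound and (i), a maximizer $x$ of $F_\tau$ has $\|x-x_*\|^2\le K(\tau\|x-x_*\|+\tau^2)$. So $z=(x-x_*)/\tau$ is bounded. Since $a^\top x\le b+\tau^2(\beta-q^\top z)$, the expansion \eqref{eq:reg} gives
\[
(\theta+\tau g')^\top(x-x_*)\le\tau^2\big(\tfrac12\|g'\|_H^2+\lambda\beta-\lambda q^\top z\big)+o(\tau^2).
\]
Adding $\tau^2\lambda q^\top z$ to both sides proves the upper bound.
\end{proof}

The next lemma turns $D_1$ and $D_2$ into an exploration plan.

\begin{lemma}\label{lem:dual}
Every $N\in\Nc$ has $Nx_*=0$ and $\|\sigma(N)\|_\infty\le1$. For every $\chi>0$ there are finitely supported weights $\nu_x\ge0$ on $\Yc$, with $\sum_x\nu_x\Delta(x)\le1$, such that $M_\nu=\sum_x\nu_xxx^\top$ is invertible and
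\[
\tr(HM_\nu^{-1})\le D_1^2+\chi,\qquad H\preceq(D_2^2+\chi)M_\nu .
\]
\end{lemma}
\begin{proof}
We have $Nx_*=0$ because $\Delta(x_*)=0$. Testing $N$ on the points of Lemma \ref{lem:geo}(iii) with $\beta=0$ gives $HNH\preceq H$. Hence $H^{1/2}NH^{1/2}\preceq I$.

Let $\Mc$ be the convex set of all $M_\nu$ with $\sum_x\nu_x\Delta(x)\le1$. Put $s_i=(D_i^2+\chi)/2$ and
\[
O_1=\{M\succ0:\tr(HM^{-1})<s_1\},\qquad O_2=\{M\succ0:H\prec s_2M\}.
\]
It suffices to show that $\Mc$ meets both sets, since the average of a point from each has the required properties.

Each $O_i$ is nonempty, open, convex, and stable under adding positive semidefinite matrices. If it misses $\Mc$, separation gives a nonzero $N\succeq0$ with $\sup_{\Mc}\tr(NM)\le\inf_{O_i}\tr(NM)$. The supremum is finite and positive, so we scale it to $2$. Weights supported on one point then show that $N\in\Nc$. We reach a contradiction by proving that $\inf_{O_i}\tr(NM)\le\|\sigma(N)\|_i^2/s_i$, which is less than $2$.

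Write $N_u=N+uI$ and $H_u=H+uI$, and let $u\downarrow0$. For $i=2$, take $M=H_u/s_2$. For $i=1$ we use the optimizer in the variational formula of \citet{alberti1983},
\[
B_u=N_u^{-1/2}\big(N_u^{1/2}H_uN_u^{1/2}\big)^{1/2}N_u^{-1/2}.
\]
Direct computation gives $\tr(N_uB_u)=\tr(H_uB_u^{-1})=:n_u\to\|\sigma(N)\|_1$. So $M=n_uB_u/s_1$ lies in $O_1$ and has $\tr(NM)\le n_u^2/s_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We work on $\Econf$. Fix $\chi\in(0,1)$ and $A>1$, and take $\nu$ from Lemma \ref{lem:dual}. Put
\[
\bar D_i=\sqrt{D_i^2+\chi},\qquad W=\bar D_1+\bar D_2\sqrt L,\qquad W_j=\bar D_1+\bar D_2\sqrt{L_j}.
\]
Call phase $j$ \emph{critical} if $\bar\eps/A\le\eps_j\le A\bar\eps$. By \eqref{eq:sum}, Lemma \ref{lem:inv}(iii), and \eqref{eq:crude} with $\Delta_0=\infty$, the other phases contribute at most
\begin{equation}\label{eq:out}
K\frac{1+\log A}{A}\sqrt T+\Oc(\log^2T)
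\end{equation}
to \eqref{eq:dec}, where $K$ does not depend on $A$ or $\chi$.

Now let $T\to\infty$. In critical phases and the two phases before them, $\eps_j\to0$, $j\to\infty$, and $L_j$ stays bounded. All remainders below are uniform over these phases and over $\Econf$. Since $W>0$, any $o(1)$ term is eventually smaller than a fixed multiple of $W$.

\textbf{Exploration designs:}
We have $w_{j-1}(\Bb;\Dc_{j-1})=\Oc(j^{-1/2})$, so $\Theta_j$ and $\Ac_j$ have diameter $o(1)$. For $x$ in the support of $\nu$, the point $\tilde x=bx/(b+\operatorname{diam}\Ac_j)$ lies in $\Yc_j^p$. By \eqref{eq:opt}, $U_j(\tilde x)\le\Delta(x)+o(1)$. Let $\Dc(n)$ list each $\tilde x$ exactly $\lceil n\nu_x/2\rceil$ times. For large $T$ and $n$, its cost is at most $n$ and its matrix is at least $nM_\nu/4$. We have $\Eb\|H^{1/2}M^{-1/2}\Gamma\|\le\sqrt{\tr(HM^{-1})}$, so Lemma \ref{lem:dual} gives
\begin{equation}\label{eq:expl}
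w_j\big(\Bb_H+o(1)\Bb;\ \Dc(n)\big)\le C\rho W_j/\sqrt n .
\end{equation}
This holds in each critical phase and in the one before it.

\textbf{Bound on the spread:}
We claim that every critical phase has
\begin{equation}\label{eq:gam}
\gamma_j\le\bar\gamma\eps_j,\qquad\bar\gamma=C\big(\lambda+\min\{1,W/\sqrt L\}\big).
\end{equation}
Lemma \ref{lem:inv}(iii) and \eqref{eq:reg} give $\gamma_j\le(2\lambda+o(1))\eps_j+2e_j\le(2\lambda+5)\eps_j$. It remains to prove the bound with $W/\sqrt L$.

Let $i=j-1$. If $\gamma_i\le(\lambda+W/\sqrt L)\eps_i$, use $\gamma_j\le\gamma_i$. Otherwise, Lemmas \ref{lem:inv}(iii) and \ref{lem:geo}(ii), with $\tau^2=\eps_i$, show that
\[
\Zc_i-\Zc_i\subseteq4\sqrt{\gamma_i}\,\big(\Bb_H+o(1)\Bb\big).
\]
The design $\Dc(n)$ with $n=\rho^2L_i\gamma_i/\eps_i^2\to\infty$ was a candidate for $\Dc_i^2$. By \eqref{eq:expl} and $\Zc_j\subseteq\Zc_i$,
\[
e_j\le2w_i(\Zc_i-\Zc_i;\Dc_i)\le C\eps_iW_i/\sqrt{L_i}+2\eps_i/i\le C\eps_jW/\sqrt L .
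\]
This proves \eqref{eq:gam}.

\textbf{Bound on the cost:}
Let $x\in\Xc$ and $m=m_j(x)$. If $m\le\eps_j^{1/4}$, then Lemma \ref{lem:inv}(i),(ii) gives $v-\theta^\top x\le(\lambda+4)m$ and $a^\top x-b\le2m$. Lemma \ref{lem:geo}(ii), with $\tau^2=m\ge\eps_j$, yields
\[
(x-x_*)/m\in C\sqrt{(1+\lambda)/\eps_j}\,\big(\Bb_H+o(1)\Bb\big).
\]
If $m>\eps_j^{1/4}$, the same inclusion holds because the left side has norm at most $2\eps_j^{-1/4}$. It holds in particular for $\hat x_j$, whose tolerance is $\eps_j$. Writing $x=\hat x_j+(x-x_*)-(\hat x_j-x_*)$, we obtain
\[
\Kc_j\subseteq[0,1/\eps_j]\hat x_j+C\sqrt{(1+\lambda)/\eps_j}\,\big(\Bb_H+o(1)\Bb\big).
\]
Combine the anchor design with $\Dc(n)$ for $n=C\rho^2(1+\lambda)W_j^2/\eps_j$. This gives $\Kc_j$ width at most $1/8$. Since $j=o(1/\eps_j)$, the bounds \eqref{eq:dec} and \eqref{eq:gam} imply
\begin{equation}\label{eq:cost}
c_j\le C\rho^2\big[\bar\gamma L_j+(1+\lambda)(\bar D_1^2+\bar D_2^2L_j)\big]/\eps_j .
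\end{equation}

\textbf{Completing the proof:}
Let $\alpha=\max\{1,W/\sqrt L\}$. Use \eqref{eq:gam} when $\eps_j\le\alpha\bar\eps$, and \eqref{eq:cost} otherwise. By \eqref{eq:sum}, the critical phases contribute at most
\[
C\rho\sqrt T\left[\bar\gamma\alpha\sqrt L+\frac{\bar\gamma(L+\log\alpha)}{\alpha\sqrt L}+(1+\lambda)\frac{W^2+\bar D_2^2\log\alpha}{\alpha\sqrt L}\right].
\]
The first term equals $C(\lambda\max\{\sqrt L,W\}+W)$, and the second is at most the first. For the third, note that $\log\alpha\le W\le\alpha\sqrt L$, and that $\bar D_2^2\le D_1+\chi\le2W$ by \eqref{eq:rank}. The bracket is therefore at most $C[(1+\lambda)W+\lambda\sqrt L]$. Add \eqref{eq:out} and divide by $\sqrt T$. Letting $T\to\infty$, and then $A\to\infty$ and $\chi\to0$, proves the theorem. \qed

\section{Proof of Theorem \ref{thm:low}}

We compare an instance with nearby ones on which the policy also succeeds. We begin with a standard change of measure. For $\omega=(\theta,a)$ and $\omega'=(\theta',a')$, let
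\[
I(\omega,\omega')=\rho^{-2}\sum_{t=1}^T\big[((\theta-\theta')^\top x_t)^2+((a-a')^\top x_t)^2\big].
\]

\begin{lemma}\label{lem:com}
If $I(\omega,\omega')\le I_0$ on an event $\Bc$, then $\Pb_{\omega'}(\Bc)\ge e^{-I_0}\Pb_\omega(\Bc)^2$.
\end{lemma}
\begin{proof}
We have $d\Pb_\omega/d\Pb_{\omega'}=e^{X-I/2}$. Under $\Pb_{\omega'}$, the variable $X$ is a sum of conditionally centered Gaussian terms whose conditional variances add up to $I$. Thus $\Eb_{\omega'}e^{2X-2I}=1$. Cauchy--Schwarz gives $\Pb_\omega(\Bc)^2\le\Pb_{\omega'}(\Bc)\,\Eb_{\omega'}[e^{2X-I};\Bc]\le\Pb_{\omega'}(\Bc)e^{I_0}$.
\end{proof}

The next lemma finds the nearby instances inside a prescribed set, with control at two scales.

\begin{lemma}\label{lem:den}
Let $f:\Rb^d\times\Rb^d\to\Rb$ be locally Lipschitz, and let $E$ be measurable. At almost every $(y,z)\in E$, the function $f$ is differentiable and the following holds. If $\nabla_yf\ne0$, $g\perp\nabla_yf$ and $\beta\in\Rb$, then there are $(y_\tau,z_\tau)\in E$ with
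\[
y_\tau=y+\tau g+o(\tau),\qquad z_\tau=z+o(\tau^2),\qquad f(y_\tau,z_\tau)=f(y,z)+\beta\tau^2+o(\tau^2).
\]
\end{lemma}
\begin{proof}
A Lipschitz function and its gradient agree with those of a $C^1$ function outside a set of arbitrarily small measure \citep[Section 6.6]{evans1992}. After splitting $E\cap\{\nabla_yf\neq0\}$ into countably many pieces and a null set, we may therefore assume that $f$ is $C^1$. After permuting coordinates, we may also assume that $\Psi(y,z)=(f,y_2,\dots,y_d,z)$ is a diffeomorphism near $E$.

On the image, use the metric whose balls of radius $\tau$ have half-width $\tau$ in $y_2,\dots,y_d$ and $\tau^2$ in the other coordinates. Lebesgue measure is doubling for this metric, so almost every point of $\Psi(E)$ is a density point \citep[Chapter 1]{heinonen2001}. Every point within $\Oc(\tau)$ of a density point is within $o(\tau)$ of $\Psi(E)$. Apply this to $\Psi(y,z)+(\beta\tau^2,\tau g_2,\dots,\tau g_d,0)$. The preimage of the resulting point has the stated form, because the derivative of $\Psi$ maps $(g,0)$ to $(0,g_2,\dots,g_d,0)$.
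\end{proof}

Fix a rational $Q>0$ and an integer $T_0$. Let $\Gc(\omega)$ be the event that the run is safe for $\omega$ and has regret at most $Q\sqrt T$ for $\omega$. Let $E$ be the measurable set of instances with $\Pb_\omega(\Gc(\omega))\ge1-\delta$ for all $T\ge T_0$. There are countably many pairs $(Q,T_0)$, so it suffices to show that $Q\ge c\rho\Phi$ at almost every point of $E$.

By star-convexity, the optimal value equals
\[
f(\theta,a)=\max_{x\in\Xc}\frac{b\,\theta^\top x}{\max\{b,a^\top x\}},
\]
which is locally Lipschitz. Fix a regular $\omega\in E$ that is a Euclidean density point of $E$, and at which Lemma \ref{lem:den} applies both with $y=\theta$ and with $y=a$. Almost every point of $E$ qualifies. Put $\tau=T^{-1/4}$ and $\Lambda=\max\{1,\lambda\}$. Call a vector $e$ \emph{negligible} if $\|e\|=o(\tau)$ and $e^\top x_*=o(\tau^2)$.

\begin{lemma}\label{lem:alt}
For each fixed $g\perp x_*$ there are instances $\omega_g=(\theta_g,a_g)\in E$, depending on $T$ and with $\omega_0=\omega$, that have the following properties. Write $\Delta_g$ for the gap function of $\omega_g$, and $\Gc_g=\Gc(\omega_g)$.
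\begin{enumerate}
\item[(i)] Uniformly over bounded $h$ and over $x$ feasible for $\omega_g$,
\[
\Delta_g(x)\ge\tau h^\top(x-x_*)-\tfrac{\tau^2}2\big(\|g+h\|_H^2-\|g\|_H^2\big)-o(\tau^2).
\]
\item[(ii)] On $\Gc_g$, $\sum_t\|x_t-x_*\|^2=\Oc(\sqrt T)$.
\item[(iii)] On $\Gc_g$, each fixed $N\in\Nc$ satisfies $\tau^2\sum_tx_t^\top Nx_t\le4Q+2\|g\|_H^2+o(1)$.
\item[(iv)] On $\Gc_g$, $I(\omega_g,\omega_{g'})\le2(\Lambda\rho)^{-2}\tau^2\sum_t((g-g')^\top x_t)^2+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first find $\omega_g$ equal, up to negligible vectors, to $(\theta+\tau g,a)$ if $\lambda\le1$, and to $(\theta,a-\tau g/\lambda)$ if $\lambda>1$. In both cases we use Lemma \ref{lem:den} with $\beta=\frac12\|g\|_H^2$.

If $\lambda\le1$, take $y=\theta$, for which $\nabla_\theta f=x_*\neq0$. Lemma \ref{lem:geo}(iv) gives $f(\omega_g)=\theta_g^\top x_*+\beta\tau^2+o(\tau^2)$. Hence $(\theta_g-\theta)^\top x_*=o(\tau^2)$, as required.

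If $\lambda>1$, take $y=a$ and the direction $-g/\lambda$. This is allowed, because $\nabla_af$ annihilates $x_*^\perp$ by Lemma \ref{lem:geo}(iv), and $a^\top\nabla_af=-\lambda b\ne0$. With $\beta_\tau=(a-a_g)^\top x_*/\tau^2$, we get
\[
\beta\tau^2+o(\tau^2)=F_\tau\big(o(1),\ -g/\lambda+o(1),\ \beta_\tau\big).
\]
Since $F_\tau$ is monotone in its last argument and $\lambda>0$, Lemma \ref{lem:geo}(iv) forces $\beta_\tau\to0$, as required.

(i) In both cases, Lemma \ref{lem:geo}(iv) shows that the maximum of $(\theta_g+\tau h)^\top(x-x_*)$ over the feasible set of $\omega_g$ is $\frac{\tau^2}2\|g+h\|_H^2+o(\tau^2)$. Compare this with the same formula at $h=0$.

(ii) Let $x$ be feasible for $\omega_g$, and put $\psi=\tau\|x-x_*\|+\tau^2$. Then
\begin{equation}\label{eq:psi}
v-\theta^\top x\le\Delta_g(x)+K\psi,\qquad a^\top x-b\le K\psi .
\end{equation}
Lemma \ref{lem:geo}(i) gives $\|x-x_*\|^2\le K(\Delta_g(x)+\tau^2)$. Sum over rounds.

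(iii) It suffices to show that $x^\top Nx\le4\Delta_g(x)+2\tau^2\|g\|_H^2+o(\tau^2)$, uniformly over $x$ feasible for $\omega_g$. Let $A$ be a large constant.

Suppose $\|x-x_*\|>A\tau$. The proof of (ii) then gives $\psi\le K\Delta_g(x)/A$. With $\zeta=b/\max\{b,a^\top x\}$, we have $\zeta x\in\Yc$ and $1-\zeta\le K\psi$. By \eqref{eq:psi}, $\Delta(\zeta x)\le\Delta_g(x)+K\psi\le\frac32\Delta_g(x)$. So $x^\top Nx\le2\Delta(\zeta x)/\zeta^2\le4\Delta_g(x)$ for small $\tau$.

Suppose instead $\|x-x_*\|\le A\tau$. Use (i) with the bounded vector $h=N(x-x_*)/(2\tau)$. Lemma \ref{lem:dual} gives $Nx_*=0$ and $NHN\preceq N$, so $\tau^2\|h\|_H^2\le x^\top Nx/4$. Since $\|g+h\|_H^2\le2\|g\|_H^2+2\|h\|_H^2$, we obtain $\Delta_g(x)\ge\frac14x^\top Nx-\frac{\tau^2}2\|g\|_H^2-o(\tau^2)$.

(iv) By (ii), a negligible $e$ has $\sum_t(e^\top x_t)^2\le T\,o(\tau^4)+o(\tau^2)\sqrt T=o(1)$. The claim follows from the form of $\omega_g$ and $\omega_{g'}$.
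\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We show that $Q$ is at least a universal multiple of each of $\rho\lambda\sqrt L$, $\rho\Lambda D_2\sqrt L$ and $\rho\Lambda D_1$. In each step we may assume that the quantity is positive and that $T$ is large.

\textbf{The term $\lambda\sqrt L$:}
Since $\lambda>0$, we have $a^\top x_*=b$. Let $\beta=2Q/(\lambda b)$. By Euclidean density, $E$ contains an instance $\omega'=(\theta,(1+\beta\tau^2)a)+o(\tau^2)$. Every action feasible for $\omega'$ has $a^\top x\le b-(\beta b-o(1))\tau^2$. By \eqref{eq:reg}, it has $\Delta(x)\ge(2Q-o(1))\tau^2$. So $\Gc_0$ is disjoint from $\Gc(\omega')$, and $\Pb_{\omega'}(\Gc_0)\le\delta$.

On $\Gc_0$, Lemma \ref{lem:alt}(ii) gives $I(\omega,\omega')=4Q^2/(\lambda\rho)^2+o(1)$. Lemma \ref{lem:com} now yields $4Q^2/(\lambda\rho)^2\ge L+2\log(1-\delta)\ge L/2$.

\textbf{Coordinates for the other terms:}
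Given $N\in\Nc$, take an orthonormal eigenbasis of $N^{1/2}HN^{1/2}$, and let $h_i$ be its images under $N^{1/2}$. Then $N=\sum_ih_ih_i^\top$ and $h_i\perp x_*$. The $h_i$ are $H$-orthogonal, with $\|h_i\|_H=\sigma_i$. Keep only the indices with $\sigma_i>0$, and put $Z_i=\tau^2\sum_t(h_i^\top x_t)^2$. By Lemma \ref{lem:alt}(iii),
\begin{equation}\label{eq:Z}
\textstyle\sum_iZ_i\le5Q+2\|g\|_H^2\qquad\text{on }\Gc_g .
\end{equation}

\textbf{The term $\Lambda D_2\sqrt L$:}
Let $N$ attain $D_2$. Put $\pi_i=\sigma_i^2/D_2^2$, $s_i^2=9Q/\sigma_i^2$ and $g_i=s_ih_i$. Add Lemma \ref{lem:alt}(i) for $(g,h)=(0,g_i/2)$ and for $(g_i,-g_i/2)$. This shows that $\Delta(x)+\Delta_{g_i}(x)\ge(9Q/4-o(1))\tau^2$ whenever $x$ is feasible for both instances. Hence $\Gc_0\cap\Gc_{g_i}=\emptyset$.

On $\Gc_0$, \eqref{eq:Z} gives $\sum_i\pi_is_i^2Z_i\le45Q^2/D_2^2$. By Markov's inequality, the indices with $s_i^2Z_i\le90Q^2/D_2^2$ have $\pi$-mass at least $1/2$. So for some fixed $i$, the event $\Bc=\Gc_0\cap\{s_i^2Z_i\le90Q^2/D_2^2\}$ has $\Pb_\omega(\Bc)\ge(1-\delta)/2$. By disjointness, $\Pb_{\omega_{g_i}}(\Bc)\le\delta$. Lemmas \ref{lem:com} and \ref{lem:alt}(iv), together with $\delta\le1/20$, give
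\[
\frac{180Q^2}{(\Lambda\rho D_2)^2}\ge L-\log\frac4{(1-\delta)^2}\ge\frac L2 .
\]

\textbf{The term $\Lambda D_1$:}
We use a weighted form of Assouad's method. Let $N$ attain $D_1$, and put $\pi_i=\sigma_i/D_1$ and $s_i^2=20Q/(\sigma_iD_1)$. For a sign vector $\varsigma$, let $g=\sum_i\varsigma_is_ih_i$, so that $\|g\|_H^2=20Q$. Write $\Pb_\varsigma$ for the law under $\omega_g$. Let $\bar x$ be the average action, and let $\mathcal I=\{i:\varsigma_ih_i^\top\bar x\le0\}$.

On $\Gc_g$, average Lemma \ref{lem:alt}(i) over rounds with $h=-\sum_{i\in\mathcal I}\varsigma_is_ih_i$. This gives $Q\ge10Q\pi(\mathcal I)-o(1)$, so $\pi(\mathcal I)\le1/8$. Also \eqref{eq:Z} gives $\sum_i\pi_is_i^2Z_i\le900Q^2/D_1^2$. By Markov's inequality, the events
\[
\Bc_{\varsigma,i}=\Gc_g\cap\{\varsigma_ih_i^\top\bar x>0,\ s_i^2Z_i\le7200Q^2/D_1^2\}
\]
satisfy $\sum_i\pi_i\Pb_\varsigma(\Bc_{\varsigma,i})\ge\frac34(1-\delta)\ge0.7$.

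Let $\varsigma'$ be $\varsigma$ with its $i$th sign flipped. The events $\Bc_{\varsigma,i}$ and $\Bc_{\varsigma',i}$ are disjoint. With $I_0=57600Q^2/(\Lambda\rho D_1)^2+o(1)$, Lemmas \ref{lem:com} and \ref{lem:alt}(iv) give
\[
1\ge\Pb_{\varsigma'}(\Bc_{\varsigma',i})+e^{-I_0}\Pb_\varsigma(\Bc_{\varsigma,i})^2 .
\]
Average over uniform $\varsigma$ and $i\sim\pi$, and apply Jensen's inequality. We get $1\ge0.7+0.49e^{-I_0}$, so $I_0\ge0.4$ and $Q\ge c\rho\Lambda D_1$.

Finally, $\Phi\le2\Lambda D_1+2\Lambda D_2\sqrt L+\lambda\sqrt L$, so the three bounds give $Q\ge c\rho\Phi$.
\end{proof}

\end{document}
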